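# Knowledge, Knowability, and Belief up to Small Sets in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bjorndahl and Özgün's topological revision of Stalnaker's logic, a proposition is believed when it holds at most possible worlds, that is, outside a nowhere dense set. We ask what becomes of the logic under other topological readings of "most". Fix a Euclidean space and a property of spaces that is preserved by homeomorphisms, closed subspaces, and finite unions of closed subspaces. Let the agent believe a proposition when the closure of its exceptions has that property. We prove that whenever such beliefs are consistent, the resulting logic of knowledge, knowability, and belief is finitely axiomatizable, has the finite model property, and is decidable. The main axioms exclude finitely many tree-shaped configurations from the sets the agent dismisses. In each dimension from two upward, $2^{\mathfrak c}$ notions of belief thus share countably many logics. We list all the logics that arise on the line, and axiomatize belief up to finite, countable, and low-dimensional sets in every dimension. Without invariance under homeomorphisms the theorem fails in $\mathbb R^4$.

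## 1 Introduction

An agent who believes more than she knows has dismissed some possibilities that her evidence leaves open. A theory of belief should say which possibilities she may dismiss. Stalnaker [16] proposed postulates under which knowledge settles the matter. Bjorndahl and Özgün [4] recast those postulates in a language that separates knowledge from knowability. After adding two further principles, weak factivity and confident belief, they found that the agent dismisses exactly the nowhere dense sets. This agrees with the semantics of Baltag et al. [2], and it is naturally glossed as truth in *most* worlds.

Topology has many other ways of saying "most". An agent measuring $d$ real quantities might dismiss only finite sets, or closed countable sets, or finite unions of curves, or closed sets of dimension at most $k$. Each of these agents obeys the recast postulates, although she may reject the two additions. Nowhere density is just the case $k=d-1$. What are the logics of these agents, and how complicated can such a logic be?

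We answer this for all homeomorphism-invariant notions of smallness at once, where invariance means that a space homeomorphic to a small space is small. If the agent's beliefs on $\mathbb R^d$ are consistent, her logic is finitely axiomatizable, has the finite model property, and is decidable (Theorem 1). No definability or effectiveness assumption is made about the notion of smallness.

Completeness for particular spaces has been studied since McKinsey and Tarski [12]. Shehtman [15] treated the universal modality, and Baltag, Bezhanishvili, and Fernández González [1] treated the dense-interior semantics. Those results each concern a fixed interpretation of the modalities, whereas here the interpretation of belief varies. We show that, apart from the two principles above, the language detects only which finite trees of nested separations, called *shapes*, occur in small sets. Kruskal's tree theorem then shows that finitely many axioms suffice.

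Section 2 sets up the semantics. Section 3 introduces shapes and states the axiomatization, and Section 4 proves completeness. Section 5 computes particular logics, counts them, and shows that invariance cannot be dropped. Section 6 discusses related work and open questions.

## 2 Knowledge, Knowability, and Small Sets

### 2.1 The basic system

The propositional language has modalities $K$ (knowledge), $\Box$ (knowability), and $B$ (belief), with $\Diamond=\neg\Box\neg$. We write $\mathsf{EL}$ for the system $\mathsf{EL}_{K,\Box,B}$ of [4]. It consists of $\mathsf{S5}$ for $K$, $\mathsf{S4}$ for $\Box$, and the first five schemes below.

| Name | Scheme | Reading |
|---|---|---|
| (KI) | $K\varphi\to\Box\varphi$ | Knowledge implies knowability |
| (K$_B$) | $B(\varphi\to\psi)\to(B\varphi\to B\psi)$ | Distribution |
| (sPI) | $B\varphi\to KB\varphi$ | Strong positive introspection |
| (KB) | $K\varphi\to B\varphi$ | Knowledge implies belief |
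| (RB) | $B\varphi\to B\Box\varphi$ | Responsible belief |
| (wF) | $B\varphi\to\Diamond\varphi$ | Weak factivity |
| (CB) | $B(\Box\varphi\vee\Box\neg\Box\varphi)$ | Confident belief |
| (DF) | $K(\Box\varphi\vee\Box\neg\varphi)\wedge B\varphi\to\varphi$ | Decidable factivity |

The strongest system of [4] is $\mathsf{SEL}=\mathsf{EL}+\text{(wF)}+\text{(CB)}$. The scheme (DF), which we add to their list, follows from (wF). It says that the agent is never wrong about a question that she knows evidence can settle.

Formulas are evaluated, under a valuation in $\mathbb R^d$ with $d\ge1$, at scenarios $(x,U)$ where $U$ is open and $x\in U$. Write $[\![\varphi]\!]^U=\{y\in U:(y,U)\models\varphi\}$. Then $K\varphi$ holds at $(x,U)$ iff $[\![\varphi]\!]^U=U$, and $\Box\varphi$ holds iff $x\in\operatorname{int}[\![\varphi]\!]^U$.

A **finite frame** is a finite preorder $W$ with an upset $V$. Here $K$ quantifies over $W$, $\Box$ over the points above the current one, and $B$ over $V$. This is the finite case of the epistemic-doxastic semantics of [4]. A logic has the *finite model property* if each non-theorem fails on a finite frame that validates the logic.

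### 2.2 Smallness properties

A **smallness property** is a class $\mathcal P$ of separable metrizable spaces, containing the empty space, such that:

* (S1) a space homeomorphic to a member of $\mathcal P$ is in $\mathcal P$;
* (S2) a closed subspace of a member of $\mathcal P$ is in $\mathcal P$;
* (S3) a space that is the union of two closed subspaces in $\mathcal P$ is in $\mathcal P$.

We interpret belief by
$$(x,U)\models B\varphi\quad\text{iff}\quad U\setminus\operatorname{int}[\![\varphi]\!]^U\in\mathcal P .$$
Let $\mathsf{Log}_d(\mathcal P)$ be the set of formulas true at all scenarios in $\mathbb R^d$ under all valuations. It is closed under substitution. It also extends $\mathsf{EL}$, since the believed subsets of $U$ form a filter that is closed under interior and independent of $x$.

Call $\mathcal P$ **consistent on** $\mathbb R^d$ if it contains no nonempty open subset of $\mathbb R^d$, or equivalently if $\neg B\bot$ is valid. This excludes only the agent who believes everything everywhere. Indeed, every open set is the union of two relatively closed sets, each a topological sum of countably many compact sets, and such a sum has a closed copy in every nonempty open set.

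We use two facts from dimension theory [8, Ch. IV]. A subset of $\mathbb R^d$ has dimension $d$ iff it has nonempty interior, and a set of dimension at most $d-2$ does not disconnect an open ball. By the first, "dimension less than $d$" gives exactly the belief operator of [2, 4].

**Theorem 1.** *Let $d\ge1$ and let $\mathcal P$ be a smallness property consistent on $\mathbb R^d$. Then $\mathsf{Log}_d(\mathcal P)$ is axiomatized by finitely many schemes, has the finite model property, and is decidable.*

## 3 The Shapes of Dismissed Sets

A **shape** is a finite rooted tree whose nodes carry labels $(m,c)$, with $m\ge1$ and $c\in\{1,2\}$. We write $s=(m,c;s_1,\dots,s_k)$ for the shape with root label $(m,c)$ and immediate subtrees $s_j$, and just $(m,c)$ if $k=0$. The *height* of a shape is the number of nodes on a longest branch.

Let $F$ be a subset of a topological space. Recursively, $R\subseteq F$ is an **$s$-set in $F$** if:

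1. there are pairwise disjoint open sets $A_1,\dots,A_m$, disjoint from $R$, such that $N=R\cup A_1\cup\dots\cup A_m$ is open and $R\subseteq\operatorname{cl}A_i$ for each $i$;
2. if $c=2$, then $R$ is the union of two disjoint subsets dense in $R$;
3. for each $j$ there is an $s_j$-set $R_j$ in $F$ with $R\subseteq\operatorname{cl}(R_j)\setminus R_j$.

Informally, $R$ has $m$ sides and is approached everywhere by sets of the shapes $s_j$. The sets used in this definition, at all nodes, are the *witnesses*. We say that $s$ **occurs in** $F$ if there is a nonempty $s$-set in $F$.

Shapes can be *localized*: if $O$ is open, intersecting all witnesses with $O$ shows that $R\cap O$ is an $s$-set in $F\cap O$. We also use the standard fact that a separable metrizable space without isolated points splits into any finite number of dense subsets. In $\mathbb R^d$, condition 2 therefore says that $R$ has no isolated points.

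We say that $\mathcal P$ **admits** $s$ (in $\mathbb R^d$) if $s$ occurs in some compact $F\subseteq\mathbb R^d$ belonging to $\mathcal P$. Otherwise $\mathcal P$ **omits** $s$.

**Example 2.** Take Cantor sets $[0,1]\supseteq Z_0\supseteq Z_1\supseteq\cdots$, each nowhere dense in its predecessor, and put $L_i=Z_i\setminus Z_{i+1}$. For any $m$, the components of $\mathbb R\setminus Z_i$ can be divided into $m$ families, each accumulating at every point of $Z_i$. By induction, $L_i$ is an $s$-set in $Z_0\subseteq\mathbb R$ for every $s$ of height at most $i+1$.

Multiplying by $\mathbb R^{d-1}$ and localizing, we see that every shape occurs in a nowhere dense compact subset of $\mathbb R^d$. If instead we place $Z_0$ on a coordinate axis of $\mathbb R^d$, the sets $L_i$ still realize every shape that has $m=1$ at all nodes.

Omission can be expressed in the language. Give each node of $s$ its own variables $r,q,a_1,\dots,a_m$, and let $f$ be one further variable. Let $\theta_s$ be the conjunction, over all nodes, of the formulas
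$$\neg(a_i\wedge a_{i'})\ \ (i\ne i'),\qquad a_i\to\Box a_i\wedge\neg r,$$
$$r\to f\wedge\Box\Big(r\vee\bigvee_i a_i\Big)\wedge\bigwedge_i\Diamond a_i\wedge\bigwedge_j(\Diamond r_j\wedge\neg r_j),$$
together with $r\to\Diamond(r\wedge q)\wedge\Diamond(r\wedge\neg q)$ when $c=2$. Here the $r_j$ are the $r$-variables of the node's children. Thus $K\theta_s$ says that the variables denote witnesses for an $s$-set in the extension of $f$. The **omission scheme** for $s$ consists of the substitution instances of
$$(\mathrm{Om}_s)\qquad B\neg f\wedge K\theta_s\to\neg r_{\mathrm{root}}.$$

**Proposition 3.** *The scheme $(\mathrm{Om}_s)$ is valid for $\mathcal P$ on $\mathbb R^d$ iff $\mathcal P$ omits $s$.*

*Proof.* If an instance fails at $(x,U)$, then $x$ lies in an $s$-set in some $F\in\mathcal P$ that is closed in $U$. Localizing to a small ball about $x$ shows that $s$ occurs in a compact subset of $F$. Conversely, if $s$ occurs in a compact $F\in\mathcal P$, take $U=\mathbb R^d$, interpret $f$ by $F$, and interpret the other variables by the witnesses. ∎

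Define $s\preceq t$ recursively, for $s=(m,c;s_1,\dots,s_k)$ and $t=(m',c';t_1,\dots,t_l)$. It holds if $s\preceq t_j$ for some $j$. It also holds if $m\le m'$, $c\le c'$, and each $s_i$ satisfies $s_i\preceq t_j$ for some $j$.

**Lemma 4.** *In any space, if $s\preceq t$ and $R$ is a $t$-set in $F$, then there is an $s$-set $R'$ in $F$ with $R\subseteq\operatorname{cl}R'$. Its witnesses can be chosen as Boolean combinations of those of $R$.*

*Proof.* Use induction on $t$. If $s\preceq t_j$, apply the hypothesis to $R_j$. Otherwise take $R'=R$ and merge $A_m,\dots,A_{m'}$ into one set. When $s_i\preceq t_j$, the hypothesis gives an $s_i$-set $R_i'$ with $R_j\subseteq\operatorname{cl}R'_i$. Localize it to the open set $N\setminus R$. The result misses $R$, and its closure contains $R_j\cap N$ and hence $R$. ∎

A **basis** for $\mathcal P$ (in $\mathbb R^d$) is a set $\mathcal S$ of omitted shapes such that every omitted $t$ satisfies $s\preceq t$ for some $s\in\mathcal S$.

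Kruskal's theorem [10] says that in any infinite sequence of finite rooted trees labelled in a well-quasi-order, some tree embeds in a later one by an injection that preserves meets and does not decrease labels. For our labels, ordered coordinatewise, such an embedding implies $\preceq$. Hence **a finite basis always exists**: otherwise we could choose omitted shapes $t_1,t_2,\dots$ with $t_i\not\preceq t_j$ whenever $i<j$.

**Theorem 5.** *Let $\mathcal P$ be a smallness property consistent on $\mathbb R^d$, with basis $\mathcal S$. Let $\Lambda$ be the extension of $\mathsf{EL}$ by:*

* *(DF), and $(\mathrm{Om}_s)$ for each $s\in\mathcal S$;*
* *(wF), if $[0,1]^d\notin\mathcal P$;*
* *(CB), if $\mathcal P$ contains every nowhere dense locally closed subset of $\mathbb R^d$.*

*Then $\Lambda=\mathsf{Log}_d(\mathcal P)$, and this logic has the finite model property.*

For soundness, the omission schemes are covered by Proposition 3. If (DF) fails at $(x,U)$, the exceptions to $\varphi$ form a nonempty open set in $\mathcal P$. If (wF) fails, some member of $\mathcal P$ contains a $d$-cube. Finally, the extension of $\Box\varphi\vee\Box\neg\Box\varphi$ is open and dense in $U$, which gives (CB) under the stated condition.

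Theorem 1 follows from Theorem 5 by taking $\mathcal S$ finite. To decide a formula, search in parallel for a proof and for a finite frame that validates the axioms and refutes the formula.

## 4 Completeness

Fix $d$, $\mathcal P$, $\mathcal S$, and $\Lambda$ as in Theorem 5. We call (wF) or (CB) *listed* if its condition in that theorem holds.

A **pattern** consists of a nonempty finite poset $C$, a downset $D\subseteq C$, and a positive integer $n(w)$ for each $w\in C$. Its frame $W$ replaces each $w$ by a cluster of $n(w)$ points, and $V$ is the union of the clusters of the elements outside $D$. Connectedness of subsets of $C$ refers to the comparability graph.

If $D$ contains no maximal element of $C$, define the shape of each $w\in D$ by downward recursion:
$$s(w)=\big(m,\ \min(n(w),2);\ s(u)\text{ for all }u\in D\text{ with }u>w\big),$$
where $m$ is the number of components of ${\uparrow}w\setminus\{w\}$.

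### 4.1 From consistent formulas to patterns

**Lemma 6.** *Every $\Lambda$-consistent formula $\varphi$ is satisfiable on the frame of a pattern such that:*

* *(a) every component of $C$ has a maximal element outside $D$;*
* *(b) if (CB) is listed, $D$ contains every non-maximal element of $C$;*
* *(c) if (wF) is listed, $D$ contains no maximal element of $C$, and $\mathcal P$ admits $s(w)$ for every $w\in D$.*

*Proof.* **The canonical space.** Choose a maximal consistent set $\Gamma\ni\varphi$. Let $X$ consist of the maximal consistent sets with the same $K$-formulas as $\Gamma$. By (KI), $X$ is an upset of the canonical preorder for $\Box$. Give it the topology of upsets.

Call the sets $|\psi|=\{x\in X:\psi\in x\}$ *definable*. As usual, $|\Box\psi|=\operatorname{int}|\psi|$, and $K\psi\in\Gamma$ iff $|\psi|=X$. By (sPI), all members of $X$ contain the same $B$-formulas. Call $|\psi|$ *dismissed* if $B\neg\psi\in\Gamma$. By (KB) and (K$_B$), this is well defined and the dismissed sets form an ideal of definable sets. By (RB), the closure of a dismissed set is dismissed.

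Let $\Sigma$ be the set of subformulas of $\varphi$. A *type* is an atom of the Boolean algebra generated by the sets $|\psi|$ with $\psi\in\Sigma$. Let $\mathcal T$ be the set of types.

**Cells.** For a finite family $\mathcal A$ of definable sets, put
$$\mathcal A(x)=\{A\in\mathcal A:x\in\operatorname{cl}A\}.$$
Every $x$ has a neighbourhood on which $\mathcal A(y)\subseteq\mathcal A(x)$. For definable $T$, the *$\mathcal A$-cells of $T$* are the nonempty interiors, relative to $T$, of the fibres of $x\mapsto\mathcal A(x)$ on $T$. There are finitely many, and they are definable and disjoint. Their union is dense in $T$: in any nonempty relatively open set, a point where $\mathcal A(x)$ is minimal lies in a cell.

The cells of stage $0$ are the $\mathcal T$-cells of $X$. Let $\mathcal G$ be the set of these cells and $X_0$ their union. List the nonempty fibres of $x\mapsto(\mathcal T(x),\mathcal G(x))$ on $X\setminus X_0$ as $T_1,\dots,T_r$, in nondecreasing order of $|\mathcal T(x)|+|\mathcal G(x)|$. Each $X_k=X_0\cup T_1\cup\dots\cup T_k$ is then open.

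For $k\ge1$, the cells of stage $k$ are the $\mathcal A_k$-cells of $T_k$, where $\mathcal A_k$ consists of all cells of earlier stages and all sets $t\cap T_k$ with $t\in\mathcal T$. Let $C$ be the set of cells of all stages. By construction:

(1) *A type that meets a cell is dense in that cell.*

If $R$ has stage $k$, then $R\cup X_{k-1}$ is open (with $X_{-1}=\emptyset$) and misses every other cell of stage at least $k$. So if $R$ meets the closure of a different cell $R'$, then $R'$ has an earlier stage, and $R\subseteq\operatorname{cl}R'$ by the choice of $\mathcal A_k$.

We may therefore partially order $C$ by $R\le R'$ iff $R\subseteq\operatorname{cl}R'$. Each $C(x)$ is an upset, and $C(x)={\uparrow}R$ when $x\in R$. Since $X_0$ is dense, the maximal cells are exactly the members of $\mathcal G$.

(2) *For every $x\in X$, the set $C(x)$ is nonempty and connected.*

For $x\in X_0$ it is a singleton. For $x\in T_k$ it contains a cell $R$ of stage $k$. Since $\mathcal G(\cdot)$ is constant on $T_k$, the cell $R$ lies below every member of $\mathcal G(x)$. Every member of $C(x)$ lies below some member of $\mathcal G(x)$, which proves (2).

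For an upset $E$ of $C$, the set $X[E]=\{x:C(x)\subseteq E\}$ is open and definable, and it contains each cell in $E$. By (2), it is the disjoint union of the sets $X[E_i]$, where the $E_i$ are the components of $E$.

For a cell $R$ of stage $k\ge1$, put $N_R=(R\cup X_{k-1})\cap X[{\uparrow}R]$. This is a definable open set containing $R$. The open set $X_{k-1}$ misses $\operatorname{cl}R$, so
$$N_R\setminus R\subseteq X_{k-1}\cap X[{\uparrow}R\setminus\{R\}].\tag{3}$$

(4) *A type belongs to $\mathcal T(x)$ iff it meets some member of $C(x)$.*

The "if" direction follows from (1). For the converse, use induction on the least $k$ with $x\in X_k$. The case $k=0$ holds because the cells of stage $0$ are open. Let $x\in T_k$ and $t\in\mathcal T(x)$, and take $R\in C(x)$ of stage $k$. As $\mathcal T(\cdot)$ is constant on $T_k$, there is a point $y\in t\cap N_R$. If $y\in R$ we are done. Otherwise (3) lets us apply the induction hypothesis to $y$, and $C(y)\subseteq{\uparrow}R\subseteq C(x)$.

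**The model.** Let $F$ be the closure of the union of the sets $|\neg\psi|$ with $B\psi\in\Sigma\cap\Gamma$. If (CB) is listed, add $X\setminus X_0$ to $F$. That set is dismissed, by (CB) for a formula defining the dense open set $X_0$. In either case $F$ is closed and dismissed.

Let $D=\{R\in C:R\subseteq F\}$, which is a downset. The cluster of $R$ consists of the pairs $(R,t)$ with $t$ a type meeting $R$. Make $p$ true at $(R,t)$ iff $t\subseteq|p|$. We show by induction on $\psi\in\Sigma$ that $(R,t)\models\psi$ iff $t\subseteq|\psi|$.

The Boolean cases are immediate. By (4), every type appears in the model, which settles $K$. If $x\in R\cap t$, then (4) says that the types appearing above $(R,t)$ are exactly those in $\mathcal T(x)$, which settles $\Box$.

Now let $B\psi\in\Sigma$. Suppose $B\psi\in\Gamma$, and take $(R,t)$ with $R\notin D$. By (1), $t$ meets $R\setminus F$, so $t\subseteq|\psi|$. Suppose instead that $B\psi\notin\Gamma$. Then there is a point $x\in|\neg\psi|\setminus F$. By (4), its type meets some $R\in C(x)$, and $R\notin D$ because $F$ is closed. This completes the induction. The type of $\Gamma$ appears in the model, so $\varphi$ is satisfied.

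**The three conditions.** If $E$ is a component of $C$, then $X[E]$ is nonempty and clopen. By (DF) it is not dismissed, so it contains a point $x\notin F$. Any member of $\mathcal G(x)$ then witnesses (a). Condition (b) holds by the choice of $F$.

Suppose (wF) is listed. Then $F$ has empty interior, so $D$ contains no maximal cell. We claim that each $R\in D$ is an $s(R)$-set in $F$ with definable witnesses, by downward induction. Let $E_1,\dots,E_m$ be the components of ${\uparrow}R\setminus\{R\}$. By (3), the open sets $A_i=N_R\cap X[E_i]$ partition $N_R\setminus R$. Each has $R$ in its closure, because $X[E_i]$ contains a cell above $R$. If $n(R)\ge2$, then (1) splits $R$ into two dense definable sets. The cells of $D$ strictly above $R$ witness the subtrees. This proves the claim.

If $\mathcal P$ omitted $s(R)$, there would be $s\in\mathcal S$ with $s\preceq s(R)$. Lemma 4 would give a nonempty $s$-set in the dismissed set $F$, with definable witnesses. This contradicts an instance of $(\mathrm{Om}_s)$. ∎

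### 4.2 From patterns to Euclidean space

Fix a pattern. A **labelling** of an open subset $Y$ of $\mathbb R^d$ or of the sphere $S^d$ is a map $g:Y\to C$ such that, for every $w\in C$:

* $\operatorname{cl}_Y g^{-1}(w)=g^{-1}({\downarrow}w)$;
* $g^{-1}(w)$ has no isolated points if $n(w)\ge2$.

Both conditions are local.

Suppose a labelling of $S^d$ takes a value $a$ that is maximal in $C$. The fibre of $a$ is open. Deleting a small closed ball from it leaves, up to homeomorphism, a labelling of an open ball that has the same image and equals $a$ outside a compact set. We call this *puncturing at $a$*. The result can be copied into the interior of any closed ball on a neighbourhood of which another labelling is constantly $a$. We call this *grafting*. It again yields a labelling.

The next construction performs infinitely many grafts, while $\mathcal P$ is closed only under finite unions. The induction overcomes this because the bound $\nu(E)$ below does not depend on $F$.

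**Lemma 7.** *Suppose $D$ contains no maximal element of $C$. For each nonempty connected upset $E$ there is an integer $\nu(E)$ with the following property. Let $F\subseteq\mathbb R^d$ be any set in which $s(w)$ occurs for all $w\in E\cap D$. Then $S^d$ has a labelling $g$ with image $E$ such that $g^{-1}(D)$ is a union of $\nu(E)$ compact sets, possibly empty, each of which embeds in $F$.*

*Proof.* Use induction on $|E|$. For a singleton, take a constant map.

If $E$ has several minimal elements, order them as $w_1,\dots,w_r$ so that each ${\uparrow}w_i$ with $i>1$ meets an earlier ${\uparrow}w_j$. The intersection contains a maximal element of $C$. Graft the labellings for the sets ${\uparrow}w_i$ one after another at such elements, and put $\nu(E)=\sum_i\nu({\uparrow}w_i)$.

It remains to treat $E={\uparrow}w$, where $E\setminus\{w\}$ has components $E_1,\dots,E_m$ and $m\ge1$. If $w\in D$, take a nonempty $s(w)$-set $R$ in $F$, with witnesses $A_i$ and $R_u$ (for $u\in D$, $u>w$). If $w\notin D$, then $E\cap D=\emptyset$. In that case take any nonempty $(m,2)$-set $R$ in $\mathbb R^d$, using Example 2. There are then no sets $R_u$, and the assertion about $g^{-1}(D)$ is vacuous.

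**Doubling.** Choose a closed ball $Q\subseteq R\cup\bigcup_iA_i$ centred at a point of $R$, and put $R_0=\operatorname{cl}(R\cap\operatorname{int}Q)$. This is a nonempty compact subset of $R$, without isolated points if $n(w)\ge2$.

Each $y\in Q\setminus R_0$ is the centre of a small open ball whose intersection with $\operatorname{int}Q$ is nonempty, convex, and disjoint from $R$. That intersection lies in a single $A_i$, and we assign $y$ the index $i$. This partitions $Q\setminus R_0$ into $m$ relatively open sets, each with $R_0$ in its closure.

Form $S^d$ by gluing two copies $Q^+$ and $Q^-$ of $Q$ along their boundaries, and write $y^\pm$ for the copies of $y$. The complement of $R^*=R_0^+\cup R_0^-$ is partitioned into open sets $A_1^*,\dots,A_m^*$, each with $R^*$ in its closure.

**Grafting.** Choose a sequence $(x_j)_{j\ge1}$ in $R_0$ with every tail dense in $R_0$. Recursively choose open sets $O_j\subseteq\mathbb R^d$ such that:

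* $O_j$ lies within distance $1/j$ of $x_j$ and meets every $R_u$;
* the closures of the $O_j$ are pairwise disjoint and miss $R_0$.

This is possible because $x_j\in\operatorname{cl}R_u$ and $R_u\cap R_0=\emptyset$. By localization, each $s(u)$ occurs in $F\cap O_j$. The induction hypothesis gives labellings $g_{ij}$ of $S^d$ with image $E_i$, such that $g_{ij}^{-1}(D)$ is a union of $\nu(E_i)$ compact sets embeddable in $F\cap O_j$.

For $i\le m$, $j\ge1$, and $\epsilon\in\{+,-\}$, recursively choose pairwise disjoint closed balls $\beta^\epsilon_{ij}\subseteq A_i^*$ within distance $1/j$ of $x_j^\epsilon$. Give $R^*$ the value $w$, and give $A_i^*$ some maximal value in $E_i$. Then graft $g_{ij}$ into each $\beta^\epsilon_{ij}$. Call the resulting map $g$.

Away from $R^*$ the balls form a locally finite family, so $g$ is a labelling there, with values in $E\setminus\{w\}$. Every point of $R^*$ lies in the closure of the fibre of every element of $E$. Hence $g$ is a labelling of $S^d$ with image $E$.

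**Covering.** Suppose $w\in D$. The part of $g^{-1}(D)$ in $\beta^\epsilon_{ij}$ is a union of compact sets $Z^\epsilon_{ijk}$, for $1\le k\le\nu(E_i)$, each embeddable in $F\cap O_j$. Fix $\epsilon,i,k$, and let
$$Y=R_0^\epsilon\cup\bigcup_j Z^\epsilon_{ijk}.$$
This set is compact. Map it into $F$ by sending $y^\epsilon$ to $y$ on $R_0^\epsilon$, and by using the given embedding on each $Z^\epsilon_{ijk}$.

The map is injective, since the sets $O_j$ are disjoint from one another and from $R_0$. It is continuous on $R_0^\epsilon$ and on each $Z^\epsilon_{ijk}$, and the latter sets are clopen in $Y$. It remains to consider points $z_l\in Z^\epsilon_{ij_lk}$ with $j_l\to\infty$ and $z_l\to y^\epsilon$. In that case $x_{j_l}\to y$. The image of $z_l$ lies within $1/j_l$ of $x_{j_l}$, so it also tends to $y$. The map is therefore a continuous injection on a compact space, and so an embedding.

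These sets $Y$, together with $R_0^+$ and $R_0^-$, have union $g^{-1}(D)$. We may take $\nu(E)=2+2\sum_i\nu(E_i)$. ∎

*Proof of Theorem 5.* Soundness was shown above. Let $\varphi$ be $\Lambda$-consistent, and take the pattern given by Lemma 6. We construct labellings of finitely many open subsets of $\mathbb R^d$.

First consider a component $E$ of $C$. If (wF) is listed, then by (c) and (S3) all the shapes $s(w)$ occur in a single compact $F\in\mathcal P$. Apply Lemma 7 with this $F$. If (wF) is not listed, then $\mathcal P$ contains every compact subset of $\mathbb R^d$. Apply Lemma 7 with $\emptyset$ in place of $D$. In either case, use (a) to puncture at a maximal element outside $D$. We obtain a labelling of an open ball with image $E$, in which the preimage of $D$ is compact and belongs to $\mathcal P$.

Next, for each $w\notin D$, we construct a labelling with image ${\uparrow}w$ whose $w$-fibre contains a relatively closed subset of the domain that is not in $\mathcal P$. If $w$ is maximal, a constant labelling of an open ball works, by consistency.

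If $w$ is not maximal, then (CB) is not listed, by (b). So there is a nowhere dense set $H\notin\mathcal P$ that is closed in some open set $U_0$. Take a sequence $(x_j)$ in $H$ with every tail dense in $H$, and disjoint closed balls $\beta_j\subseteq U_0\setminus H$ within distance $1/j$ of $x_j$. Give $H$ the value $w$, and give $U_0\setminus H$ a maximal value above $w$. Into each $\beta_j$ graft a labelling with image ${\uparrow}w$, supplied by Lemma 7 with $\emptyset$ in place of $D$. The balls are locally finite in $U_0\setminus H$ and accumulate at every point of $H$, so the result is a labelling of the required kind.

The topological sum of all these domains is homeomorphic to an open set $U\subseteq\mathbb R^d$. We obtain a surjective labelling $g:U\to C$ such that
$$g^{-1}(D)\in\mathcal P,\qquad g^{-1}({\downarrow}w)\notin\mathcal P\quad\text{for all }w\notin D.$$
Split each fibre $g^{-1}(w)$ into $n(w)$ dense subsets. This gives a surjection $\pi:U\to W$ such that, for every $A\subseteq W$,
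$$\operatorname{cl}_U\pi^{-1}(A)=\pi^{-1}({\downarrow}A),\qquad\text{and}\qquad \operatorname{cl}_U\pi^{-1}(A)\in\mathcal P\iff A\cap V=\emptyset .$$

Pull back any valuation on $W$ along $\pi$. By induction on $\psi$, we have $(x,U)\models\psi$ iff $\pi(x)\models\psi$. Surjectivity handles $K$, and the two displayed facts handle $\Box$ and $B$.

Thus $\varphi$ is satisfiable in $\mathbb R^d$, which proves completeness. Since the valuation was arbitrary, $(W,V)$ validates $\mathsf{Log}_d(\mathcal P)$. This proves the finite model property. ∎

## 5 Particular Notions of Belief

### 5.1 Explicit axiomatizations

Let $\ell_n$ be the chain of $n$ nodes labelled $(1,1)$, and let $F^{(n)}$ be the $n$th Cantor–Bendixson derivative of $F$.

**Corollary 8.** *Let $\mathcal P$ be a smallness property consistent on $\mathbb R^d$.*

1. *If $[0,1]^d\in\mathcal P$, the logic is $\mathsf{EL}+\mathrm{(DF)}$ or $\mathsf{EL}+\mathrm{(DF)}+\mathrm{(CB)}$.*
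2. *If $d=1$ and $\mathcal P$ contains the Cantor set but not $[0,1]$, the logic is $\mathsf{EL}+\mathrm{(wF)}$ or $\mathsf{SEL}$.*
3. *If $d\ge2$, $\mathcal P$ contains the Cantor set, and its compact members in $\mathbb R^d$ have dimension at most $d-2$, the logic is $\mathsf{EL}+\mathrm{(wF)}+(\mathrm{Om}_{(2,1)})$.*
4. *If $\mathcal P$ does not contain the Cantor set, the logic is*
$$\mathsf{EL}+\mathrm{(wF)}+(\mathrm{Om}_{(1,2)})+(\mathrm{Om}_{(e,1)})+(\mathrm{Om}_{\ell_{h+1}}).$$
*Here $e=3$ if $d=1$ and $e=2$ otherwise, and $h$ is the least integer such that $F^{(h)}=\emptyset$ for all compact $F\subseteq\mathbb R^d$ in $\mathcal P$. If there is no such integer, the last scheme is dropped.*

*In cases 1 and 2, the condition for (CB) in Theorem 5 selects the alternative. For $d=1$ the list is exhaustive.*

*Proof.* In cases 1 and 2, every shape is admitted, by Example 2.

A nonempty $(2,1)$-set disconnects some open ball, so it has dimension at least $d-1$. In case 3, the shape $(2,1)$ is therefore omitted. Every shape not above it has $m=1$ throughout, and is admitted by Example 2.

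In case 4, every compact $F\in\mathcal P$ is countable, so each nonempty subset of $F$ has an isolated point. This excludes $(1,2)$. It also excludes $(e,1)$, because a punctured ball has $e-1$ components. By induction, an $\ell_{n+1}$-set in $F$ lies in $F^{(n)}$, which excludes $\ell_{h+1}$.

A shape $s$ above none of these has $c=1$ and $m<e$ throughout, and its height $k$ is at most $h$ if $h$ exists. Choose a compact $F\in\mathcal P$ in $\mathbb R^d$ with $F^{(k-1)}\ne\emptyset$. The levels $F^{(i)}\setminus F^{(i+1)}$ for $i<k$ are nonempty and discrete, and each lies in the closure of the preceding one. A discrete set satisfies condition 1 for any $m<e$: surround its points by disjoint balls, and use their left and right halves if $m=2$. By induction, level $k-1$ is an $s$-set in $F$. ∎

Belief up to finite sets is case 4 with $h=1$. Belief up to closed countable sets is case 4 without the last scheme. Belief up to dimension $k\ge0$ has the logic $\mathsf{SEL}$ when $d=k+1$, and the logic of case 3 whenever $d\ge k+2$.

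We can also locate the weaker systems of [4]. The property "compact and of dimension less than $d$" yields $\mathsf{EL}+\mathrm{(wF)}$ in every dimension. On the other hand, no consistent smallness property yields $\mathsf{EL}$, $\mathsf{EL}+\neg B\bot$, or $\mathsf{EL}+\mathrm{(CB)}$. A two-point antichain with $V$ a singleton validates these systems and refutes (DF).

The following planar example lies outside Corollary 8.

**Proposition 9.** *Let $\mathcal P$ consist of the finite unions of closed subspaces embeddable in $\mathbb R$. Then*
$$\mathsf{Log}_2(\mathcal P)=\mathsf{EL}+\mathrm{(wF)}+(\mathrm{Om}_{(3,1)})+(\mathrm{Om}_{(2,1;(1,1))}).$$

*Proof.* Suppose $R$ is a nonempty set of one of the two shapes in $J_1\cup\dots\cup J_n$, where each $J_i$ is compact and embeds in $\mathbb R$. Put $R'=R$ for the first shape, and let $R'$ witness the leaf for the second. The finitely many closed sets $\operatorname{cl}(R'\cap J_i)$ cover $R$. So for some $i$ and some open disc $O\subseteq N$,
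$$\emptyset\ne R\cap O\subseteq\operatorname{cl}(R'\cap J_i)\subseteq J_i .$$

The locally compact set $R\cap O$ disconnects $O$, so it has positive dimension and contains a nondegenerate continuum $\gamma$. Since $J_i$ embeds in $\mathbb R$, the continuum $\gamma$ is an arc whose non-endpoints form an open subset of $J_i$. Hence $R'$ meets $\gamma$, which rules out the second shape. Also $R$ coincides with $\gamma$ near a non-endpoint. By the Schoenflies theorem it has only two sides there, which rules out the first.

A shape above neither of the two has $m\le2$ throughout, with $m=2$ only at leaves. It occurs in the segment $[0,1]$ on the first axis. In the notation of Example 2, use $(0,1)\setminus Z_0$ at the leaves and $L_i$ at the root of each subtree of height $i+2$. So the two shapes form a basis. Since some shape is omitted, Example 2 shows that (wF) is listed and (CB) is not. ∎

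### 5.2 Counting beliefs and logics

**Proposition 10.** *For each $d\ge1$, the smallness properties consistent on $\mathbb R^d$ yield exactly $\aleph_0$ logics. For $d\ge2$ they yield $2^{\mathfrak c}$ distinct belief operators.*

*Proof.* Theorem 1 gives at most countably many logics. The properties "$F^{(h)}=\emptyset$" give infinitely many, by Proposition 3 and the proof of Corollary 8.

There are at most $2^{\mathfrak c}$ operators, since $\mathbb R^d$ has $\mathfrak c$ locally closed subsets. For the lower bound we use Maćkowiak's nondegenerate planar continuum $M$, for which every continuous map from a subcontinuum into $M$ is constant or the inclusion [11]. Choose disjoint nondegenerate subcontinua $M_1,M_2,\dots$ of $M$. No nondegenerate subcontinuum of one embeds in another. Replace them by disjoint copies that miss the origin and converge to it, and put $Y_A=\{0\}\cup\bigcup_{n\in A}M_n$.

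For an ideal $\mathcal J$ on $\mathbb N$, let $\mathcal P_{\mathcal J}$ consist of the finite unions of compact subspaces, each embeddable in some $Y_A$ with $A\in\mathcal J$. This is a consistent smallness property.

Suppose $Y_A\in\mathcal P_{\mathcal J}$, with pieces embedding in $Y_{A_1},\dots,Y_{A_r}$, where each $A_i\in\mathcal J$. For $n\in A$, one piece contains a nonempty open subset of $M_n$, and hence a nondegenerate subcontinuum of $M_n$. So $n\in A_1\cup\dots\cup A_r$. It follows that $Y_A\in\mathcal P_{\mathcal J}$ iff $A\in\mathcal J$. The $2^{\mathfrak c}$ ideals on $\mathbb N$ therefore give different beliefs at $U=\mathbb R^d$. ∎

### 5.3 Belief without invariance

Fix a dense open set $V\subseteq\mathbb R^d$, and let $B\varphi$ hold at $(x,U)$ iff $U\cap V\subseteq[\![\varphi]\!]^U$. In the terms of [4], the doxastic range is $U\cap V$. The small sets are now the subsets of $\mathbb R^d\setminus V$. They satisfy (S2) and (S3) within $\mathbb R^d$, but need not satisfy (S1).

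**Proposition 11.** *The dense open subsets of $\mathbb R^4$ yield continuum many logics in this way. In particular, some of these logics are neither decidable nor finitely axiomatizable.*

*Proof.* For each $k\ge4$, Jockusch [9] (see also [13]) constructed a triangulation of $S^3$ whose $2k$ vertices form $k$ antipodal pairs, with two distinct vertices adjacent iff they are not antipodal.

For a vertex $v$, let $G_v$ be the set of points whose $v$th barycentric coordinate exceeds all the others. These sets are open, connected, and disjoint, and their union is dense. For $u\ne v$, the closures of $G_u$ and $G_v$ meet iff $u$ and $v$ are adjacent.

Each point $y$ has arbitrarily small connected neighbourhoods that meet at most four sets $G_v$, each in a connected set. To obtain them, shrink the open star of the smallest simplex containing $y$ linearly towards $y$. Only vertices $v$ whose coordinate at $y$ is largest then matter. The trace of such a $G_v$ on the neighbourhood is convex in each simplex containing $y$, and these convex sets share points of the segment from $y$ to $v$.

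Take the open unit ball centred at $z_k=(3k,0,0,0)$, and identify its boundary with this sphere. Call the open radial cones over the sets $G_v$, without the centre, its *sectors*. For $I\subseteq\{4,5,\dots\}$, let $V_I$ be the union of the sectors of the balls with $k\in I$ and the complement of the closures of those balls. Every point other than the centres $z_k$, $k\in I$, has arbitrarily small neighbourhoods meeting $V_I$ in a union of at most five connected sets.

Put $a_i=\Box p_i$ for $i\le2k$, put $\chi=\bigwedge_i\Diamond a_i$, and let
$$\varphi_k=\chi\wedge B\bigvee_i a_i\wedge K\bigwedge_{i\ne l}\neg(a_i\wedge a_l)\wedge K\bigwedge_{i\le k}(\Diamond a_i\wedge\Diamond a_{i+k}\to\chi).$$
If $k\in I$, this formula is satisfied at $z_k$. Take $U$ to be its ball, and let the $p_i$ denote the sectors, with $p_i$ and $p_{i+k}$ antipodal.

Conversely, suppose $\varphi_k$ holds at $(x,U)$. The $a_i$ denote disjoint open sets covering the dense set $U\cap V_I$, so each connected subset of $U\cap V_I$ lies in one of them. Since $2k>5$, the formula $\chi$ can hold only at centres. Thus $x=z_j$ for some $j\in I$.

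In a small ball about $z_j$, each sector lies in one $a_i$, and each $a_i$ contains a sector. So $j\ge k$. If $j>k$, some $a_i$ contains two sectors. At least one of them is adjacent to a sector contained in the partner $a_{i\pm k}$. The last conjunct of $\varphi_k$ then forces $\chi$ at a point that is not a centre, a contradiction. Hence $j=k$.

We conclude that $\neg\varphi_k$ is valid for $V_I$ iff $k\notin I$. Distinct sets $I$ therefore give distinct logics. ∎

The graphs used here are complete graphs with a perfect matching removed. Their role as an antichain under homomorphic images is familiar in combinatorics; see Huczynska and Ruškuc [7].

## 6 Conclusion and Discussion

The postulates of [4] leave an agent a wide choice of what to dismiss. In Euclidean space, if her beliefs are consistent and she judges a closed set only by its homeomorphism type, little of that choice is visible in her logic. What remains is whether she satisfies weak factivity, whether she is confident, and a finite list of shapes that she never dismisses.

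Several ingredients have clear antecedents. Realizing finite frames as interior images of Euclidean space goes back to McKinsey and Tarski [12]. The omission schemes and the selection of cells are in the spirit of Fine's subframe formulas and maximal-point method [6]. Fine also used a well-quasi-order to prove that all normal extensions of $\mathsf{S4.3}$ are finitely axiomatizable [5]. The schemes $(\mathrm{Om}_{(2,1)})$ and $(\mathrm{Om}_{(3,1)})$ are analogues, for dismissed sets, of the axioms about punctured neighbourhoods in Shehtman's work on the derived-set modality [14]. The chain in Corollary 8(4) parallels the classification of the modal logics of metric spaces in [3]. The steps specific to the present result are the identification of shapes as the relevant invariant and the uniform bound of Lemma 7, which builds a model from finitely many pieces of an arbitrary small set.

Two questions remain open. First, for $d\ge2$ we have not determined which sets of shapes can be the admitted ones. Theorem 1 guarantees a decision procedure for each logic, but finding a basis for a given property is a separate topological problem. Second, (S1) could be weakened to invariance under homeomorphisms of the ambient space. Our proof does not cover that case, since the embeddings in Lemma 7 need not extend to ambient homeomorphisms. We do not know whether finite axiomatizability survives.
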